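# Budgeted Interventions on Susceptibility to Persuasion: Greedy Has the Optimal Approximation Exponent under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Abebe, Kleinberg, Parkes and Tsourakakis studied how to steer the total opinion of a network by changing the resistance to persuasion of $k$ agents. They proved that the problem is NP-hard, proposed a greedy heuristic, and left its approximability open. We settle the question, up to lower-order factors and assuming the Small-Set Expansion Hypothesis, for every fixed range $[\ell,u]$ of resistances with $0<\ell<u\le1$ that contains the initial resistances.

On simple undirected graphs with $n$ agents, the greedy heuristic achieves the best possible change in total opinion to within a factor $O(n^\rho\log n)$, where

$$\rho=\frac12\left(1-\frac{\operatorname{arccosh}\frac1{1-\ell}}{\operatorname{arccosh}\frac1{1-u}}\right),$$

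read as $\rho=1/2$ when $u=1$. This guarantee is unconditional, and its exponent is tight for the heuristic. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm achieves $n^{\rho-\varepsilon}$, even with any constant multiple of the budget. On weighted or directed networks the same statements hold with $\rho=1-\ln(1-\ell)/\ln(1-u)$. The main tool for undirected graphs is an interpolation inequality for the resolvents of a reversible Markov chain.

## 1 Introduction

A campaign can try to change what people believe, or it can try to change how readily they listen to others. Abebe et al. [1] introduced the second kind of intervention into the Friedkin–Johnsen model [10]. Each agent has an innate opinion and a resistance to persuasion, and a planner resets some of the resistances in order to move the equilibrium.

If every agent can be targeted, the problem is solvable in polynomial time [2, 5]. If only $k$ agents can be targeted, it is NP-hard, and the objective is neither submodular nor supermodular [1]. The greedy heuristic of [1] does well in their experiments but comes with no guarantee. Approximating the budgeted problem is the first open direction listed in [1], and it is posed again in the journal version [2].

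> **Problem 1.** How close to the best intervention on $k$ agents can an efficient planner come, and how close does the greedy heuristic come?

**The Present Work.** Assuming the Small-Set Expansion Hypothesis (SSEH), the two questions have the same answer, namely a factor $n^{\rho+o(1)}$. The exponent depends on the fixed range $[\ell,u]$ of resistances and on the kind of network.

| Range $[\ell,u]$ | Simple undirected | Weighted or directed |
|---|---|---|
| $[0.25,\ 0.5]$ | $0.198$ | $0.585$ |
| $[0.1,\ 0.9]$ | $0.422$ | $0.954$ |
| $[\ell,\ 1]$ | $1/2$ | $1$ |

The result covers the increase in total opinion when maximizing, the decrease when minimizing, and the maximized total itself. Only the lower bound against arbitrary algorithms uses SSEH.

The same exponent answers another question of [1], which asks how much an intervention can raise the total opinion. For fixed $u<1$, the largest possible factor is $n^{\rho+o(1)}$.

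The upper bound compares the joint effect of many changes with the sum of their separate effects. This reduces to comparing a random walk that is killed slowly with one that is killed quickly, and Lemma 6 makes the comparison for reversible walks. The lower bound hides a narrow channel through which influence can travel a logarithmic distance. Opening a substantial part of such a channel reveals a small non-expanding set.

## 2 Model

There are $n$ agents and a row-stochastic matrix $P$. We consider two classes of networks.

- A *simple network* is an unweighted, undirected simple graph without isolated vertices. Here $P_{ij}=1/d_i$ for each neighbor $j$ of $i$, where $d_i$ is the degree. This is the model of [1].
- A *general network* is an arbitrary row-stochastic matrix, as in [2].

Fix rational constants $0<\ell<u\le1$, and put

$$a=1-\ell,\qquad b=1-u.$$

Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in[\ell,u]$. The equilibrium $z=z(\alpha)$ solves

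$$z_i=\alpha_is_i+(1-\alpha_i)(Pz)_i,$$

and the total opinion is $f(\alpha)=\mathbf 1^Tz(\alpha)$.

An instance also specifies initial resistances $\alpha^0\in[\ell,u]^n$ and a budget $k\le n$. For a set $T$ of agents, let $F(T)$ be the maximum of $f(\alpha)$ over the $\alpha\in[\ell,u]^n$ that agree with $\alpha^0$ outside $T$. It is the value of a discounted Markov decision process, so it can be computed by linear programming.

The *greedy heuristic* [1] starts from $T=\emptyset$. In each of $k$ steps it adds an agent $v\notin T$ that maximizes $F(T\cup\{v\})$.

**Definition 2.** An algorithm has *ratio $r$ for the gain* if its output $\alpha$ satisfies
$$f(\alpha)-f(\alpha^0)\ge\frac1r\max_{|T|\le k}\big(F(T)-f(\alpha^0)\big).$$
It has *ratio $r$ for the total* if $f(\alpha)\ge\frac1r\max_{|T|\le k}F(T)$.

For $r\ge1$, ratio $r$ for the gain implies ratio $r$ for the total. Replacing $s$ by $\mathbf 1-s$ replaces $f$ by $n-f$. So every statement about the gain also holds for the decrease achieved in the minimization problem.

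The exponents are defined as follows:

$$\begin{array}{lll}
\text{simple networks:}&\vartheta(c)=\operatorname{arccosh}(1/c),&\rho=(1-\gamma)/2,\\
\text{general networks:}&\vartheta(c)=\ln(1/c),&\rho=1-\gamma.
\end{array}$$

In both cases $\gamma=\vartheta(a)/\vartheta(b)$, with $\gamma=0$ when $u=1$.

**Theorem 3.** *Fix $\ell$, $u$, one of the two classes of networks, and $0<\varepsilon<\rho$. The following hold for both the gain and the total.*

1. *The greedy heuristic has ratio $O(n^\rho\log n)$. On general networks, and whenever $u=1$, it has ratio $O(n^\rho)$.*
2. *There are arbitrarily large instances on which its ratio exceeds $n^{\rho-\varepsilon}$.*
3. *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and fix $C\ge1$. No polynomial-time algorithm has ratio $n^{\rho-\varepsilon}$, even if it may target $Ck$ agents and is compared with the optimum for $k$.*

*For general networks, parts 2 and 3 already hold on weighted undirected graphs.*

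**Theorem 4.** *Fix $\ell<u<1$ and one of the two classes. For all $s$ and all $\alpha,\alpha'\in[\ell,u]^n$, we have $f(\alpha')\le O(n^\rho\log n)\,f(\alpha)$. The exponent $\rho$ cannot be decreased.*

The following example gives intuition only. Section 5 makes it precise.

**Example 5.** Arrange $h+1$ groups of $m$ agents in a row, and join consecutive groups completely. Give the first group opinion 1 and everyone else opinion 0. Attach $m$ leaves to each agent of the last group, so that $n\approx m^2$.

If all resistances equal $1-c$, expressed opinions decay along the row by a factor of about $e^{-\operatorname{arccosh}(1/c)}$ per group. The total opinion is then about $m+m^2e^{-h\vartheta(c)}$. Choose $h$ so that $e^{h\vartheta(b)}=m$. The total is about $m$ at resistance $u$, and about $m^{2-\gamma}$ at resistance $\ell$. The ratio is about $n^{(1-\gamma)/2}$.

We will use the matrices

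$$G_\alpha=\big(I-\operatorname{Diag}(\mathbf 1-\alpha)P\big)^{-1},\qquad R_c=(I-cP)^{-1}.$$

Their Neumann series show that, entrywise,

$$I\le R_b\le G_\alpha\le R_a. \tag{1}$$

Subtracting two equilibrium equations gives

$$z(\alpha')-z(\alpha)=G_{\alpha'}w,\qquad w_i=(\alpha'_i-\alpha_i)\big(s_i-(Pz(\alpha))_i\big). \tag{2}$$

## 3 Unbudgeted Interventions

In this section we bound $R_a$ in terms of $R_b$. Suppose that $P$ is reversible, meaning that $d_iP_{ij}=d_jP_{ji}$ for some positive weights $d_i$. Write

$$\langle x,y\rangle=\sum_id_ix_iy_i,\qquad\|x\|_d=\langle x,x\rangle^{1/2}.$$

Then $P$ is self-adjoint and has operator norm 1.

**Lemma 6 (Interpolation).** *Let $P$ be reversible, let $0<a,b<1$, and put $\theta=\operatorname{arccosh}(1/b)$. Let $\sigma\in[0,1]$ satisfy $a\cosh(\sigma\theta)<1$. Then for all nonnegative vectors $x,y$,*

$$\langle y,R_ax\rangle\le\frac{\big(\|x\|_d\,\|y\|_d\big)^{1-\sigma}\,\langle y,R_bx\rangle^\sigma}{1-a\cosh(\sigma\theta)}.$$

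*Proof.* By continuity we may assume that $x$ and $y$ are positive. Put $v=R_bx$ and $w=R_by$. Then

$$v\ge x,\qquad w\ge y,\qquad Pv\le v/b,\qquad Pw\le w/b.$$

Define $\pi_i=\sqrt{v_iw_i}$ and $\phi_i=\frac12\ln(v_i/w_i)$, so that $v_i=\pi_ie^{\phi_i}$ and $w_i=\pi_ie^{-\phi_i}$. For $t\ge0$, let $H_t$ be the matrix with entries $P_{ij}\cosh(t(\phi_i-\phi_j))$. It is self-adjoint and has nonnegative entries.

We first bound $H_1$. We have

$$(H_1\pi)_i=\tfrac12\big(e^{-\phi_i}(Pv)_i+e^{\phi_i}(Pw)_i\big)\le\pi_i/b.$$

Since $\pi$ is positive, the spectral radius of $H_1$ is at most $1/b$. Hence $\|H_1\|_d\le\cosh\theta$.

Next we bound $H_\sigma$. For $t>0$, the derivative of $\cosh(\sigma t)$ with respect to $\cosh t$ is $\sigma\sinh(\sigma t)/\sinh t$. This is nonincreasing in $t$, because $t\coth t$ is increasing. So $\cosh(\sigma t)$ is a concave function of $\cosh t$. Its tangent at $t=\theta$ gives

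$$\cosh(\sigma t)\le c_0+c_1\cosh t\qquad\text{for all real }t,$$

where

$$c_1=\frac{\sigma\sinh(\sigma\theta)}{\sinh\theta}\ge0,\qquad c_0=\cosh(\sigma\theta)\left(1-\frac{\sigma\tanh(\sigma\theta)}{\tanh\theta}\right)\ge0.$$

Thus $0\le H_\sigma\le c_0P+c_1H_1$ entrywise, and

$$\|H_\sigma\|_d\le c_0+c_1\cosh\theta=\cosh(\sigma\theta).$$

Now let $E=\operatorname{Diag}(e^{\sigma\phi_i})$ and $\widetilde P=E^{-1}PE$. The self-adjoint part of $\widetilde P$ is $H_\sigma$. So for every vector $\xi$,

$$\langle\xi,(I-a\widetilde P)\xi\rangle\ge\big(1-a\cosh(\sigma\theta)\big)\|\xi\|_d^2.$$

This bounds the norm of $(I-a\widetilde P)^{-1}$, and therefore

$$\langle y,R_ax\rangle=\big\langle Ey,(I-a\widetilde P)^{-1}E^{-1}x\big\rangle\le\frac{\|Ey\|_d\,\|E^{-1}x\|_d}{1-a\cosh(\sigma\theta)}.$$

Finally, $v\ge x$ and Hölder's inequality give

$$\|E^{-1}x\|_d^2=\sum_id_ix_i^2\Big(\frac{w_i}{v_i}\Big)^\sigma\le\sum_id_i(x_i^2)^{1-\sigma}(x_iw_i)^\sigma\le\|x\|_d^{2(1-\sigma)}\langle x,w\rangle^\sigma.$$

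In the same way, $\|Ey\|_d^2\le\|y\|_d^{2(1-\sigma)}\langle y,v\rangle^\sigma$. Both $\langle x,w\rangle$ and $\langle y,v\rangle$ equal $\langle y,R_bx\rangle$, which completes the proof. ∎

**Lemma 7.** *Every $g\ge0$ satisfies $\mathbf 1^TR_ag\le\Gamma\cdot\mathbf 1^TR_bg$, where*

- *(a) $\Gamma=1+\dfrac{2n^\rho\ln n}{\ell(1-u)}$ for simple networks with $u<1$ and $n\ge3$;*
- *(b) $\Gamma=\Big(\dfrac1\ell+\dfrac1{u-\ell}\Big)n^\rho$ for general networks, with $u\le1$.*

*Proof.* Put $Z=\mathbf 1^TR_bg$, so that $\|g\|_1\le Z$.

(a) Let $x=Pg$. Since $R_bg=g+bR_bx$, we have $\|x\|_1\le\mathbf 1^TR_bx\le Z/b$. The graph is simple and unweighted, so

$$d_ix_i=\sum_{j\sim i}g_j\le\|g\|_1.$$

Consequently $\|x\|_d^2\le\|g\|_1\|x\|_1\le Z^2/b$.

Let $y_i=1/d_i$. Then $\langle y,\xi\rangle=\mathbf 1^T\xi$ for every $\xi$, and $\|y\|_d^2\le n$. Apply Lemma 6 with $\sigma=\gamma(1-1/\ln n)$. By the convexity of $\cosh$,

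$$a\cosh(\sigma\vartheta(b))=a\cosh\Big(\big(1-\tfrac1{\ln n}\big)\vartheta(a)\Big)\le1-\frac\ell{\ln n}.$$

Also $n^{(1-\sigma)/2}\le2n^\rho$. We obtain

$$\mathbf 1^TR_ax\le\frac{\ln n}\ell\cdot2n^\rho\cdot\frac Zb.$$

The claim follows from $R_ag=g+aR_ax$.

(b) We have $\mathbf 1^TP^tg\le n\|g\|_\infty\le nZ$ for all $t$. If $u=1$, summing with weights $a^t$ gives $nZ/\ell$, which suffices.

If $u<1$, we also have $\mathbf 1^TP^tg\le b^{-t}Z$. Use this bound for $t\le t_0=\ln n/\ln(1/b)$, and the first bound for $t>t_0$. Since $(a/b)^{t_0}=na^{t_0}=n^\rho$, the two geometric sums are at most $n^\rho Za/(a-b)$ and $n^\rho Z/\ell$. ∎

*Proof of the upper bound in Theorem 4.* By (1) and Lemma 7,

$$f(\alpha')\le u\,\mathbf 1^TR_as\le u\Gamma\,\mathbf 1^TR_bs\le\frac u\ell\,\Gamma f(\alpha).\qquad∎$$

## 4 Budgeted Opinion Optimization

We now prove part 1 of Theorem 3. The next lemma takes the place of submodularity.

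**Lemma 8.** *Suppose that no change to a single coordinate of $\alpha$, within $[\ell,u]$, increases $f$ by more than $\mu\ge0$. If $\alpha'\in[\ell,u]^n$ differs from $\alpha$ in at most $r$ coordinates, then*

$$f(\alpha')-f(\alpha)\le\Gamma r\mu.$$

*Here $\Gamma$ is as in Lemma 7. On simple networks one may instead take $\Gamma=1+\sqrt{2n}/\ell$, for any $u\le1$.*

*Proof.* Let $J$ be the set of changed coordinates. Let $g$ be the positive part of the vector $w$ in (2). It is supported on $J$, and

$$f(\alpha')-f(\alpha)\le\mathbf 1^TG_{\alpha'}g. \tag{3}$$

For $j\in J$, let $\alpha^{(j)}$ be $\alpha$ with its $j$th coordinate changed to $\alpha'_j$. Applying (2) to this single change gives

$$g_j\,\mathbf 1^TG_{\alpha^{(j)}}e_j\le\mu. \tag{4}$$

By (1) and (4), $\mathbf 1^TR_bg\le r\mu$. By (1), the right side of (3) is at most $\mathbf 1^TR_ag$. So Lemma 7 proves the first claim.

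For the second claim, put $x=\operatorname{Diag}(\mathbf 1-\alpha')Pg$, so that $G_{\alpha'}g=g+G_{\alpha'}x$. Keeping the first two terms of the Neumann series in (4) yields

$$g_j\Big(1+\sum_{i\notin J}(1-\alpha_i)P_{ij}\Big)\le\mu\qquad(j\in J).$$

It follows that $\|g\|_\infty\le\mu$, that $\|g\|_1\le r\mu$, and that $\sum_{i\notin J}x_i\le r\mu$. In addition, $\sum_{i\in J}x_i\le r\|g\|_\infty\le r\mu$.

As in Lemma 7, simplicity gives $d_ix_i\le\|g\|_1$. Therefore

$$\|x\|_d^2\le\|g\|_1\|x\|_1\le2r^2\mu^2.$$

All degrees are at least 1, so by Cauchy–Schwarz,

$$\mathbf 1^TG_{\alpha'}x\le\mathbf 1^TR_ax\le\sqrt n\,\|R_ax\|_d\le\frac{\sqrt{2n}}\ell\,r\mu.$$

Together with (3), this proves the claim. ∎

*Proof of Theorem 3, part 1.* Let $\Delta$ be the gain of the greedy heuristic. In one of its $k$ steps, $F$ increases by at most $\Delta/k$. Let $T$ be the target set at the start of that step, and let $\alpha$ attain $F(T)$.

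No single change inside $T$ improves $\alpha$. By the greedy choice, no single change outside $T$ improves it by more than $\Delta/k$. An optimal solution $\alpha^*$ differs from $\alpha$ in at most $2k$ coordinates. Lemma 8 now gives

$$f(\alpha^*)-f(\alpha^0)\le\Delta+\Gamma\cdot2k\cdot\frac\Delta k=(2\Gamma+1)\Delta.$$

For simple networks with $u=1$, use $\Gamma=1+\sqrt{2n}/\ell$. In all other cases, use the value in Lemma 7. ∎

Large ratios on undirected networks require unequal degrees. Indeed, reversibility gives

$$\mathbf 1^TP^te_j=\sum_i(P^t)_{ji}\,\frac{d_j}{d_i}\le\frac{d_{\max}}{d_{\min}}.$$

So the same proof works with $\Gamma=d_{\max}/(\ell d_{\min})$. For fixed $\ell$, greedy is a constant-factor approximation on undirected networks with bounded degree ratio.

## 5 Hardness of Approximation

We represent a regular edge-weighted graph on $[N]$ by a symmetric stochastic matrix $Q$. For $S\subseteq[N]$, write $e(S)=\sum_{v,w\in S}Q_{vw}$.

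**Hypothesis 9 (SSEH, Raghavendra and Steurer [12]).** For every $\eta>0$ there is $\delta>0$ for which it is NP-hard, given $Q$, to distinguish the following cases.

- *Yes:* some $S$ with $|S|=\delta N$ has $e(S)\ge(1-\eta)|S|$.
- *No:* every $S$ with $|S|=\delta N$ has $e(S)\le\eta|S|$.

In this section, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\Pi_U$ is the projection onto the coordinates in $U$. We use the Schur bound: a nonnegative matrix with row sums at most $r$ and column sums at most $c$ has norm at most $\sqrt{rc}$.

### 5.1 A Layered Network

**Constants.** Fix $0<\varepsilon<\rho$ and put $\tau=\varepsilon/8$. Choose $b'\in(b,a)$ so close to $b$ that $\theta=\vartheta(b')$ satisfies $\vartheta(a)<(\gamma+\tau)\theta$.

For simple networks let $K=1$. For general networks let $K$ be a large integer. Put $\omega=K/(K+1)$. For a small rational $\kappa>0$, put $\lambda=1-5\kappa$, and let $\chi\in(0,1)$ solve

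$$\chi=a\lambda\big(\omega+(1-\omega)\chi^2\big).$$

Note that $\chi\le a$. In the simple case $\ln(1/\chi)=\vartheta(a\lambda)$, and in the general case $\ln(1/\chi)\le\vartheta(a\lambda\omega)$. We can therefore fix $\kappa$ and $K$ so that

$$\ln(1/\chi)<(\gamma+\tau)\theta,\qquad b+6\sqrt\kappa<b',\qquad\kappa(\theta+\ln2)<\tau\theta. \tag{5}$$

**One pair of layers.** Let $Q$ be a symmetric stochastic $N\times N$ matrix. Take a prime $p\ge\max(N^{1/\tau},p_0)$, where $p_0$ is a sufficiently large constant. In particular, $N/p$ is as small as we like. Put $m=p^2$ and $W_{vw}=\lfloor pQ_{vw}\rfloor$.

Define a symmetric 0/1 matrix $B$ indexed by $[N]\times\mathbb Z_p^2$. Its entry at $((v,x),(w,y))$ is 1 exactly when

$$(x_2+y_2-x_1y_1)\bmod p\in\{0,\dots,W_{vw}-1\}.$$

We call $\{v\}\times\mathbb Z_p^2$ the *class* of $v$. Each member of this class has $pW_{vw}$ neighbors in the class of $w$. So the row sums of $B$ lie in $[(1-N/p)m,\ m]$.

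**Lemma 10.** *Let $O\subseteq[N]\times\mathbb Z_p^2$. Let $U$ be the set of $v$ whose class contains at least $\kappa m$ elements of $O$. Then*

$$\|\Pi_OB\|/m\le\|Q\Pi_U\|+2\sqrt\kappa.$$

*Proof.* Let $\mathbf J$ be the $m\times m$ all-ones matrix. Let $M_c$ be the symmetric 0/1 matrix of the relation $x_2+y_2-x_1y_1=c$. Its row sums are $p$. The entry $(M_c^2)_{xx'}$ equals $p$ if $x=x'$, equals 1 if $x_1\ne x'_1$, and equals 0 otherwise. Hence $M_c^2\preceq pI+\mathbf J$, and so $\|M_c-\mathbf J/p\|\le\sqrt p$.

The $(v,w)$ block of $B-W\otimes\mathbf J/p$ thus has norm at most $W_{vw}\sqrt p$. Since $\|W\|\le p$,

$$\big\|B/m-(W/p)\otimes(\mathbf J/m)\big\|\le p^{-1/2}\le\sqrt\kappa.$$

Let $o_v$ be the fraction of class $v$ that lies in $O$. Comparing Gram matrices shows that

$$\big\|\big((W/p)\otimes(\mathbf J/m)\big)\Pi_O\big\|=\big\|(W/p)\operatorname{Diag}(\sqrt{o_v})\big\|.$$

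The matrix on the right is nonnegative and entrywise at most $Q(\Pi_U+\sqrt\kappa I)$. Since $B$ is symmetric, the lemma follows. ∎

**The network $\mathcal N(Q)$.** Put $L=m$ in the simple case and $L=m^{\lceil1/\tau\rceil}$ in the general case. Let $h=\lceil(\ln L)/\theta\rceil$.

- There are layers $0,\dots,h$, each a copy of $[N]\times\mathbb Z_p^2$.
- Layers $t-1$ and $t$ are joined according to $B$, by edges of weight $K^{-t}$.
- Each agent of layer $h$ has $L$ leaves, attached by edges of weight $K^{-h-1}m/L$.
- Innate opinions are 1 on layer 0 and 0 elsewhere.
- Initial resistances are $u$ on the layers and $\ell$ on the leaves.

The matrix $P$ is the random walk on this undirected graph. In the simple case all weights equal 1, so the network is simple.

The network has at most $2NmL$ agents, and $N\le L^\tau$. Any $n\le3NmL$ is at most $L^{2+2\tau}$ in the simple case and at most $L^{1+3\tau}$ in the general case. In both cases,

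$$n^{\rho-\varepsilon}\le L^{1-\gamma-5\tau}. \tag{6}$$

For a vector $z$ on the network, write $z_t$ for its restriction to layer $t$. If $1\le t<h$, then

$$(Pz)_t=D_t\Big(\omega\,\frac{Bz_{t-1}}m+(1-\omega)\,\frac{Bz_{t+1}}m\Big), \tag{7}$$

where $D_t$ is diagonal with entries in $[1,\nu]$ and $\nu=(1-N/p)^{-1}$. For $t=h$, the same formula holds with $Bz_{t+1}/m$ replaced by each agent's average over its own leaves. By (5), we may assume that $a\nu\le1$ and $(b+6\sqrt\kappa)\nu\le b'$.

**Lemma 11.** *Suppose that the principal submatrix of $W/p$ on $S\subseteq[N]$ has an eigenvalue at least $\lambda$. Lower to $\ell$ the resistances of the classes of $S$ in layers $1,\dots,h$. This targets $|S|mh$ agents and gives $f\ge mL^{1-\gamma-\tau}$.*

*Proof.* Take a nonnegative top eigenvector of the submatrix with largest entry 1. Extend it by zero, and let $\varphi$ be its lift to the classes. Then $B\varphi/m\ge\lambda\varphi$.

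Put $\psi_t=\chi^t-\chi^{h+1}$. Then $\psi_0\le1$ and $\psi_{h+1}=0$. For $1\le t\le h$,

$$a\lambda\big(\omega\psi_{t-1}+(1-\omega)\psi_{t+1}\big)=\chi^t-a\lambda\chi^{h+1}\ge\psi_t.$$

Let $\zeta$ equal $\ell\psi_t\varphi$ on layer $t$ and 0 on the leaves. By (7), every agent satisfies $\zeta_i\le\alpha_is_i+(1-\alpha_i)(P\zeta)_i$. Since $G_\alpha\ge0$, we get $z\ge\zeta$.

A class with $\varphi=1$ has $mL$ leaves, each expressing $a$ times the opinion of its parent. As $\psi_h\ge\ell\chi^h$, we obtain $f\ge a\ell^2mL\chi^h$. The first inequality in (5) is strict, so this is at least $mL^{1-\gamma-\tau}$ for large $p_0$. ∎

Given $\alpha$, let $O_t$ be the set of agents in layer $t$ whose resistance differs from $u$. Call layer $t$ *blocked* if $\|\Pi_{O_t}B\|\le6\sqrt\kappa\,m$.

**Lemma 12.** *If all but at most $\kappa h$ of the layers $1,\dots,h$ are blocked, then $f(\alpha)\le NmL^\tau$.*

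*Proof.* Let $y_t=\|z_t\|$, where $z=z(\alpha)$. On layer $t$ we have $1-\alpha_i\le a$, and also $1-\alpha_i\le b+\mathbf 1[i\in O_t]$. So for $1\le t<h$, equation (7) gives

$$y_t\le c_t\big(\omega y_{t-1}+(1-\omega)y_{t+1}\big), \tag{8}$$

where $c_t=b'$ if layer $t$ is blocked and $c_t=1$ otherwise.

A leaf's opinion is at most its parent's. Hence $y_h\le\omega y_{h-1}+(1-\omega)y_h$, that is, $y_h\le y_{h-1}$. Backward induction in (8) then shows that $y_t$ is nonincreasing.

We claim that if the layers $t-j+1,\dots,t$ are blocked and $t<h$, then

$$y_t\le2e^{-j\theta}y_{t-j}. \tag{9}$$

In the general case, (8) and monotonicity give a factor $b'=e^{-\theta}$ for each blocked layer, which proves (9).

In the simple case, put $x_i=y_{t-i}$. Then (8) reads $x_{i+1}\ge2\cosh\theta\cdot x_i-x_{i-1}$ for $0\le i<j$. Since $x_{-1}\le x_0$, we have $x_1\ge x_0\cosh\theta$. Using the identity $2\cosh\theta\cosh(i\theta)=\cosh((i+1)\theta)+\cosh((i-1)\theta)$, induction gives

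$$x_{i+1}\cosh(i\theta)\ge x_i\cosh((i+1)\theta)\qquad(0\le i<j).$$

Thus $x_j\ge x_0\cosh(j\theta)$, which proves (9).

The blocked layers among $1,\dots,h-1$ form at most $\kappa h+1$ runs, of total length at least $h-1-\kappa h$. Since $y_0\le\sqrt{Nm}$ and $e^{-\theta h}\le1/L$,

$$y_h\le\sqrt{Nm}\,(2e^\theta)^{\kappa h+1}/L.$$

The leaves contribute at most $L\sqrt{Nm}\,y_h$ to $f$, and every other agent contributes at most 1. Therefore

$$f(\alpha)\le Nm\big(h+1+(2e^\theta)^{\kappa h+1}\big).$$

By the last inequality in (5), this is at most $NmL^\tau$ for large $p_0$. ∎

### 5.2 Unconditional Lower Bounds

Take $N=1$ and $Q=(1)$, so that $B$ is the all-ones matrix, and let $p$ grow.

*Proof of the lower bound in Theorem 4.* Initially every layer is blocked, so $f(\alpha^0)\le mL^\tau$. Lemma 11 provides resistances with $f\ge mL^{1-\gamma-\tau}$. By (6), the ratio exceeds $n^{\rho-\varepsilon}$. ∎

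*Proof of Theorem 3, part 2.* Let $k=mh$. We first show that targeting one agent of $\mathcal N(Q)$ gains at most $L^\tau$.

By (2), targeting a leaf or an agent of layer 0 gains nothing. For an agent in another layer, the best change is to lower its resistance to $\ell$. Lowering resistances increases $G_\alpha$ entrywise, so by (2), lowering a whole layer gains at least the sum of the $m$ individual gains. These individual gains are equal by symmetry. Lemma 12 bounds the total by $mL^\tau$, which proves the claim.

Now add $k$ disjoint stars, each with $\lceil L^{2\tau}\rceil$ leaves. Their centers have innate opinion 1, their leaves have innate opinion 0, and all their resistances are $\ell$. The enlarged network has at most $3mL$ agents.

A center with resistance $\alpha$ expresses the opinion $\alpha/(\ell+a\alpha)$. So raising its resistance to $u$ gains $\Omega(L^{2\tau})$, which exceeds $L^\tau$. Targeting a leaf of a star never helps. Hence greedy selects the $k$ centers and ends with total opinion at most $mL^{3\tau}$.

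By Lemma 11, the optimal total is at least $mL^{1-\gamma-\tau}$. Since $1-\gamma>8\tau$, the optimal gain is at least half of this. Both ratios are therefore at least $\frac12L^{1-\gamma-4\tau}$, which exceeds $n^{\rho-\varepsilon}$ by (6). ∎

### 5.3 The Reduction

A No instance of Hypothesis 9 may contain non-expanding sets much smaller than $\delta N$, and a planner could exploit them. We therefore call the approximation algorithm repeatedly, and remove each set that it reveals.

*Proof of Theorem 3, part 3.* It suffices to treat the total. Suppose that a polynomial-time algorithm $\mathcal A$ has ratio $n^{\rho-\varepsilon}$ while targeting at most $Ck$ agents. Put $M=2C/\kappa^3$, and choose $\eta>0$ with

$$16(M+1)^2\eta<\kappa^2. \tag{10}$$

Let $\delta$ be given by Hypothesis 9. We will distinguish its two cases in polynomial time. Instances of bounded size are handled by brute force, so assume $\delta N\ge2$.

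**A property of No instances.** In a No instance, for any $r\ge1$,

$$|U|\le r\delta N\quad\Longrightarrow\quad e(U)\le16r^2\eta\,\delta N. \tag{11}$$

To see this, split $U$ into at most $4r$ parts of size at most $\delta N/2$. Any two parts lie in a common set of size $\delta N$. So each ordered pair of parts, equal or not, contributes at most $\eta\delta N$ to $e(U)$.

Taking $U=[N]$ shows that No instances exist only if $\delta\le16\eta$. We may therefore assume this inequality. With (10), it gives $M\delta\le\kappa^2$.

**The procedure.** Start with $X=\emptyset$. While $|X|<\kappa\delta N$, perform the following steps.

1. Let $Q^\circ$ be $(1-\kappa)Q$ with the rows and columns in $X$ set to zero. Put
$$q=\mathbf 1-Q^\circ\mathbf 1,\qquad Q^X=Q^\circ+qq^T/\|q\|_1.$$
The matrix $Q^X$ is symmetric and stochastic. Since $\kappa\le q_v\le1$, the entries of $qq^T/\|q\|_1$ are at most $1/(\kappa N)$.

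2. Run $\mathcal A$ on $\mathcal N(Q^X)$ with budget $k=\delta Nmh$, using the least admissible prime $p$. Let $\alpha$ be its output. Call a layer $t\ge1$ *crowded* if $|O_t|>C\delta Nm/\kappa$. At most $\kappa h$ layers are crowded.

3. For each uncrowded layer $t\ge1$, let $U_t$ be the set associated with $O_t$ in Lemma 10, and put
$$\widehat U_t=U_t\cup\Big\{v:\sum_{w\in U_t}Q^X_{vw}\ge\kappa\Big\}.$$
Then $|U_t|\le C\delta N/\kappa^2$, and $|\widehat U_t|\le(1+1/\kappa)|U_t|\le M\delta N$. Starting from $\widehat U_t\setminus X$, repeatedly delete a vertex whose $Q$-weight to the current set is less than $\kappa$. Let $Y_t$ be the set that remains.

4. If every $Y_t$ is empty, answer No. Otherwise add one nonempty $Y_t$ to $X$.

If the loop ends without answering No, answer Yes. There are at most $N$ iterations, and each network has size polynomial in $N$.

**No instances.** Each added set satisfies $e(Y_t)\ge\kappa|Y_t|$, and the added sets are disjoint. If the procedure answered Yes, we would therefore have

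$$|X|\le(M+1)\delta N,\qquad e(X)\ge\kappa|X|\ge\kappa^2\delta N.$$

This contradicts (10) and (11).

**Yes instances.** Let $S$ be the promised set, and consider any iteration. Since $|X|<\kappa\delta N$ and $\eta\le\kappa$, the set $S'=S\setminus X$ is nonempty and satisfies

$$e(S')\ge e(S)-2|X|\ge(1-3\kappa)\delta N\ge(1-3\kappa)|S'|.$$

Let $W$ be the rounded matrix built from $Q^X$. The Rayleigh quotient of $W/p$ at the indicator of $S'$ is at least

$$(1-\kappa)(1-3\kappa)-N/p\ge\lambda.$$

By Lemma 11, the optimum with budget $k$ is at least $mL^{1-\gamma-\tau}$. By (6), the output of $\mathcal A$ satisfies

$$f(\alpha)\ge mL^{4\tau}>NmL^\tau.$$

Lemma 12 now shows that some uncrowded layer $t$ is not blocked. We claim that $Y_t\ne\emptyset$.

Suppose otherwise, and order $\widehat U_t\setminus X$ by time of deletion. The upper triangular part of $Q$ on this set, including the diagonal, has row sums below $\kappa$ and column sums at most 1. By the Schur bound, $Q$ has norm at most $2\sqrt\kappa$ on this set. The rank-one term in $Q^X$ has norm at most $M\delta/\kappa\le\kappa$ on $\widehat U_t$. Hence

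$$\|\Pi_{\widehat U_t}Q^X\Pi_{U_t}\|\le3\sqrt\kappa.$$

The rows of $Q^X\Pi_{U_t}$ outside $\widehat U_t$ have sums below $\kappa$. By the Schur bound again, they form a matrix of norm at most $\sqrt\kappa$. So $\|Q^X\Pi_{U_t}\|\le4\sqrt\kappa$. Lemma 10 then says that layer $t$ is blocked, which is a contradiction.

Thus the procedure never answers No on a Yes instance. It solves the problem in Hypothesis 9 in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎

## 6 Related Work

**Susceptibility to Persuasion.** The budgeted problem, its NP-hardness and the greedy heuristic are due to Abebe et al. [1]. Chan, Liang and Sozio [5] showed that the objective is not convex, contrary to a claim in [1], and solved the unbudgeted problem by local search. We do not use the convexity claim. Identity (2) is a finite-difference form of their derivative formula. The journal version [2] adds heuristics for the budgeted problem.

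Chan and Lee [6] proved NP-hardness under an $L_1$ budget. Other work changes resistances in order to move the median opinion [14] or to optimize a robust objective [15]. We know of no earlier approximation guarantee or polynomial-factor hardness result for Problem 1.

**Greedy Optimization.** Gionis, Terzi and Tsaparas [11] fix the expressed opinions of $k$ agents at 1, which gives a submodular objective. Comparing joint gains with sums of marginal gains, as Lemma 8 does, is the idea behind the submodularity ratio of Das and Kempe [7].

**Resolvent Estimates.** Conjugating an operator by an exponential weight is the method of Combes and Thomas [4] and Agmon [3]. Davies [8] developed it for heat kernels on graphs. The geometric mean of two positive supersolutions appears in work of Devyver, Fraas and Pinchover [9] on Hardy inequalities. Lemma 6 combines these ideas, taking the weight from the ratio of two resolvents. We have not seen the resulting inequality elsewhere.

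**Small-Set Expansion.** Hypothesis 9 is due to Raghavendra and Steurer [12]. Passing between set sizes as in (11), and accumulating small non-expanding sets by repeated removal, are familiar devices in this literature [12, 13]. The spectrum of the point–line incidence matrix used in Lemma 10 is classical, as is the bound on a matrix norm through a deletion order.

## 7 Conclusion

For a fixed range of resistances containing the initial ones, we determined the worst-case approximation exponent of the greedy heuristic of Abebe et al. Under SSEH and $\mathrm P\ne\mathrm{NP}$, no efficient algorithm has a smaller exponent. For $u<1$ the same exponent describes the largest factor by which any intervention can multiply the total opinion.

Three questions remain open. The first is whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone. The second concerns minimization, where our threshold applies to the decrease in total opinion. For the ratio of the final totals, Theorem 4 gives an upper bound when $u<1$, but we prove no matching hardness. The third is whether the logarithmic factor for simple networks can be removed.
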